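# Sample Complexity of Linear Minimax Estimation With a Random Model Matrix

Claude

*Autonomous unpublished manuscript*

*Abstract*—The linear minimax mean-squared error (MSE) estimator for a model with a random $n\times m$ matrix is computed from the mean and the $nm\times nm$ covariance of that matrix. We ask how many independent samples of the matrix are needed in place of these statistics, when the noise covariance is known. The goal is a linear estimator whose worst-case MSE is within a factor $1+\varepsilon$ of the best linear one, with probability $1-\delta$. For $m\ge2$, small $\varepsilon$ and $\delta$, and matrices whose affine functionals have bounded kurtosis, we show that the worst-case sample size is of exact order $n/\varepsilon+(m+\ln(1/\delta))/\varepsilon^2$. No structure or conditioning is required of the covariance, and the lower bound already holds for Gaussian matrices of known mean. For sub-Gaussian matrices, the optimal order is attained by solving a sequence of semidefinite programs. We then show that substituting the sample statistics into the minimax program is suboptimal: over sub-Gaussian matrices, and again for $m\ge2$, it requires order $(n+m+\ln(1/\delta))/\varepsilon^2$ samples.

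*Index Terms*—Linear models, minimax mean-squared error (MSE), random model matrix, sample complexity, semidefinite programming, training data.

## I. INTRODUCTION

Many tasks in communications and array processing reduce to recovering a deterministic vector $\mathbf x\in\mathbb C^m$ from $\mathbf y=\mathbf{Hx}+\mathbf w\in\mathbb C^n$, where the matrix $\mathbf H$ fluctuates and its current value is not observed. Eldar [1] treated $\mathbf H$ as random with given mean and covariance, and showed that a semidefinite program (SDP) yields the linear estimator with the smallest worst-case mean-squared error (MSE) over an ellipsoid of parameters. Related designs cover bounded perturbations [2], Gaussian perturbations [3], and more general parameter sets [4].

In practice, the statistics of $\mathbf H$ come from past realizations. The covariance of $\mathbf H$ has order $nm$, so when it is nonsingular, its sample version is not even of the right rank before $nm$ realizations have been collected. Estimating it to relative accuracy $\varepsilon$ takes on the order of $nm/\varepsilon^2$ Gaussian samples. In this paper we determine how many samples are needed to learn the *estimator*, rather than the covariance.

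For a single filter and a criterion with no maximization, the answer is classical. The rule of Reed, Mallett, and Brennan [5] states that a beamformer computed from $N$ Gaussian snapshots suffers a relative loss of about $n/N$, and this is first-order optimal [6]. Learning under a worst-case criterion has been studied for $k$ fixed distributions, with bounded losses and additive error. There the sample size is $(\text{model complexity}+k)/\varepsilon^2$, up to logarithmic factors [7], [8]. Neither line of work covers the estimator of [1], which has $nm$ coefficients, must guard against a continuum of vectors $\mathbf x$, and has an unbounded loss. We are not aware of an earlier bound for it that improves on estimating the full covariance.

We show that the two dimensions of $\mathbf H$ have different costs. For $m\ge2$ and under a kurtosis bound, the worst-case number of samples needed for relative accuracy $\varepsilon\le1/40$ and failure probability $\delta\le1/4$ is of order

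$$\frac n\varepsilon+\frac{m+\ln(1/\delta)}{\varepsilon^2}. \tag{1}$$

Thus the observations are paid for at the fast rate of [5], and only the parameters at the slow rate. There are no logarithmic factors in $n$, $m$, or $\varepsilon$, and no condition numbers.

After formulating the problem in Section II, we show in Section III that order $n+m$ samples determine, to constant relative accuracy, every second moment on which the MSE depends. Section IV builds on this a two-stage design that attains (1). For sub-Gaussian $\mathbf H$ it consists of SDPs and eigendecompositions; for heavy-tailed $\mathbf H$ we make no claim of computational efficiency. Section V proves the matching lower bound. In Section VI we turn to the plug-in design, which solves the SDP of [1] with the sample statistics. Over sub-Gaussian matrices, and for small $\varepsilon$, it needs order $n/\varepsilon^2$ samples as soon as $m\ge2$, although $n/\varepsilon$ suffice when $m=1$.

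Several of our tools have known origins. Section III is close to the compression of quantum channels by sampling [9] and to the sketching of polynomial images [10]. The general bounds there contain a logarithm of the ambient dimension, which we avoid by combining Dudley's packing argument [11] with Warren's theorem [12]. Our heavy-tailed variant uses the median-of-means and Vapnik–Chervonenkis (VC) technique of [13]. Section IV plays an online learner against a best response, as in [14]. The learner uses the barrier potential of [15] in the form given in [16], a matrix analog of the regularizer used in [7]. We control its fluctuations by exponential smoothing, in the spirit of [17].

Vectors and matrices are set in boldface, $(\cdot)^*$ is the conjugate transpose, $\lambda_{\max}$ is the largest eigenvalue, and $\preceq$ is the semidefinite order. We write $C,c>0$ for absolute constants, and $C_\kappa$, $C_\psi$ for constants depending only on the subscript. Their values may change between occurrences.

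## II. PROBLEM FORMULATION

Let $\mathbf y=\mathbf{Hx}+\mathbf w$, where $\mathbf w$ has mean zero and covariance $\mathbf C_w\succ0$ and is independent of $\mathbf H$. The parameter satisfies $\mathbf x^*\mathbf{Tx}\le U^2$, with $\mathbf T\succ0$ and $U>0$. Equivalently, $\mathbf x=\mathbf{Vu}$ with $\mathbf V=U\mathbf T^{-1/2}$ and $\|\mathbf u\|\le1$. For an estimator $\hat{\mathbf x}=\mathbf{Gy}$, define

$$\mathbf B(\mathbf G)=E\{\mathbf V^*(\mathbf I-\mathbf{GH})^*(\mathbf I-\mathbf{GH})\mathbf V\},\qquad \nu(\mathbf G)=\operatorname{Tr}(\mathbf{GC}_w\mathbf G^*),$$

$$f(\mathbf G,\Pi)=\operatorname{Tr}(\Pi\mathbf B(\mathbf G))+\nu(\mathbf G),$$

where $\Pi$ ranges over $\mathcal S=\{\Pi\succeq0:\operatorname{Tr}\Pi=1\}$. The worst-case MSE is

$$r(\mathbf G)=\lambda_{\max}(\mathbf B(\mathbf G))+\nu(\mathbf G)=\max_{\Pi\in\mathcal S}f(\mathbf G,\Pi). \tag{2}$$

The estimator of [1] is the unique minimizer $\mathbf G_o$ of $r$. We write $r_o=r(\mathbf G_o)$, which is positive because $\mathbf C_w\succ0$.

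A *design* is a possibly randomized rule that receives $\mathbf T,U,\mathbf C_w$ and $N\ge1$ independent copies $\mathbf H_1,\dots,\mathbf H_N$ of $\mathbf H$, and returns a matrix $\hat{\mathbf G}$. It is *$(\varepsilon,\delta)$-accurate* on a class of distributions if

$$P\{r(\hat{\mathbf G})\le(1+\varepsilon)r_o\}\ge1-\delta$$

for every distribution of $\mathbf H$ in the class and every $\mathbf T,U,\mathbf C_w$. The design may depend on $\varepsilon$, $\delta$, and the class.

Some control of the tails is needed to learn second moments. An *affine functional* of $\mathbf H$ is a variable $\xi=a+\operatorname{Re}\operatorname{Tr}(\mathbf A^*\mathbf H)$ with fixed $a\in\mathbb R$ and $\mathbf A$. We say that $\mathbf H$ has *kurtosis at most $\kappa$*, or that it is *$\psi$-sub-Gaussian*, if its nonzero affine functionals are square integrable and satisfy, respectively,

$$E\xi^4\le\kappa(E\xi^2)^2\qquad\text{or}\qquad E\exp\big(\xi^2/(\psi^2E\xi^2)\big)\le2 .$$

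The second condition implies the first with $\kappa=2\psi^4$. Neither restricts the mean or the covariance. Indeed, every Gaussian matrix, real or complex, satisfies them with $\kappa=3$ and $\psi=2$, since for $\xi\sim\mathcal N(\mu,\sigma^2)$ with $\mu^2+\sigma^2=1$ we have $Ee^{\xi^2/4}=(1-\sigma^2/2)^{-1/2}e^{\mu^2/(4-2\sigma^2)}\le\sqrt2e^{1/4}<2$.

By Minkowski's inequality, the kurtosis bound extends to every finite sum $Y$ of squares of affine functionals:

$$EY^2\le\kappa(EY)^2 . \tag{3}$$

## III. PILOT ESTIMATES OF THE STATISTICS

A *pilot* is a candidate mean and covariance for $\mathbf H$. We mark with a hat any quantity computed from the pilot, as in $\hat f$, $\hat r$, and $\hat r_o=\min\hat r$. For $\mathbf p\in\mathbb C^{m+n}$ and $\mathbf u\in\mathbb C^m$, let

$$\mathbf Z=\begin{bmatrix}\mathbf I\\ \mathbf H\end{bmatrix}\mathbf V,\qquad s(\mathbf p,\mathbf u)=E|\mathbf p^*\mathbf{Zu}|^2 .$$

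The pilot is *$\eta$-accurate* if $|\hat s-s|\le\eta s$ for all $(\mathbf p,\mathbf u)$. This condition involves only rank-one functionals, which are described by $d=2n+4m$ real parameters. It is therefore much weaker than accuracy of the whole covariance.

### A. Consequences of Accuracy

The next lemma is a constrained form of the Kantorovich inequality. Its point is that errors in the value of $f$ are of first order in $\eta$, while the loss from optimizing $\hat f$ at a fixed $\Pi$ is of second order.

*Lemma 1:* Let the pilot be $\eta$-accurate with $\eta<1$. Then $|\hat f-f|\le\eta f$ and $|\hat r-r|\le\eta r$ everywhere. Moreover, if $\mathbf G'$ minimizes $\hat f(\cdot,\Pi)$ over a convex set $\mathcal G$, then

$$f(\mathbf G',\Pi)\le\frac{f(\mathbf G,\Pi)}{1-\eta^2}\qquad\text{for all }\mathbf G\in\mathcal G. \tag{4}$$

*Proof:* Fix $\Pi$. For $m\times(m+n)$ matrices $\mathbf P=[\mathbf P_0\ \ \mathbf P_1]$, consider the nonnegative quadratic form

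$$q(\mathbf P)=E\operatorname{Tr}(\mathbf{PZ}\Pi\mathbf Z^*\mathbf P^*)+\nu(\mathbf P_1).$$

Then $f(\mathbf G,\Pi)=q([\mathbf I\ \ {-\mathbf G}])$. Splitting $\mathbf P$ into rows and diagonalizing $\Pi$ writes the first term as a sum of values of $s$. Hence $|\hat q-q|\le\eta q$, which gives the first two claims. By polarization, the associated real bilinear forms satisfy

$$|\hat q(\mathbf P,\Delta)-q(\mathbf P,\Delta)|\le\eta\sqrt{q(\mathbf P)q(\Delta)} .$$

Take $\mathbf P=[\mathbf I\ \ {-\mathbf G'}]$ and $\Delta=[\mathbf 0\ \ \mathbf G'-\mathbf G]$. Optimality of $\mathbf G'$ gives $\hat q(\mathbf P,\Delta)\ge0$. Therefore

$$q(\mathbf P+\Delta)\ge q(\mathbf P)-2\eta\sqrt{q(\mathbf P)q(\Delta)}+q(\Delta)\ge(1-\eta^2)q(\mathbf P). \qquad\blacksquare$$

### B. Sub-Gaussian Matrices

We use two published results.

- *Warren's theorem* [12]: If $\ell\ge d$, then $\ell$ real polynomials of degree at most $D$ in $d$ variables realize at most $(4eD\ell/d)^d$ sign patterns in $\{\pm1\}^\ell$.
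- *The matrix deviation inequality* [18, Theorem 1.4]: Let $\mathbf A$ have $N$ independent real rows with identity second-moment matrix and sub-Gaussian norm at most $\psi$. Let $\Theta$ be a set of unit vectors with Gaussian width $w(\Theta)$. Then, with probability at least $1-e^{-t}$,

$$\sup_{\boldsymbol\theta\in\Theta}\big|\|\mathbf A\boldsymbol\theta\|-\sqrt N\big|\le C\psi^2\big(w(\Theta)+\sqrt t\big). \tag{5}$$

*Lemma 2:* Let $\mathbf H$ be $\psi$-sub-Gaussian, $t\ge1$, and $N\ge n+m+t$. With probability at least $1-e^{-t}$, the sample mean and sample covariance (normalized by $N$) form an $\eta$-accurate pilot with $\eta=C_\psi\sqrt{(n+m+t)/N}$.

*Proof:* Let the entries of $\mathbf a$ be an orthonormal basis, in $L^2$, of the space of affine functionals. Then $\mathbf a$ has identity second-moment matrix and sub-Gaussian norm at most $\psi$. Almost surely, for all $(\mathbf p,\mathbf u)$,

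$$\operatorname{Re}(\mathbf p^*\mathbf{Zu})=\mathbf a^T\boldsymbol\theta(\mathbf p,\mathbf u),$$

where $\boldsymbol\theta(\cdot)$ is a fixed quadratic map on $\mathbb R^d$. Let $\Theta$ consist of its nonzero values, scaled to unit length.

We bound the packing numbers of $\Theta$. Suppose that $J$ points of $\Theta$ are pairwise at distance at least $\rho\in(0,2]$, and that $\ln J>d$. Put $\ell=\lceil2\pi\ln J/\rho\rceil$, so that $d\le\ell\le7\ln J/\rho$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\rho/\pi$. Thus $\ell$ independent hyperplanes separate all pairs with probability at least $1-\frac12J^2e^{-\ell\rho/\pi}\ge\frac12$.

Fix such hyperplanes, none containing any of the points. Composed with $\boldsymbol\theta(\cdot)$, they give $\ell$ quadratic polynomials with at least $J$ sign patterns. Warren's theorem yields $J\le(8e\ell/d)^d$, which for $y=(\ln J)/d$ implies

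$$e^y\le56ey/\rho\le112e^{y/2}/\rho .$$

So $\ln J\le2d\ln(112/\rho)$, and this is also true when $\ln J\le d$. Dudley's entropy integral [19] now gives $w(\Theta)\le C\sqrt d$.

Apply (5) to the matrix whose rows are the $N$ copies of $\mathbf a^T$. Squaring shows that the sample average of $(\operatorname{Re}\mathbf p^*\mathbf{Zu})^2$ is within relative error $C_\psi\sqrt{(n+m+t)/N}$ of its expectation, for all $(\mathbf p,\mathbf u)$. Replacing $\mathbf u$ by $-i\mathbf u$ covers the imaginary part, and adding the two bounds completes the proof. $\blacksquare$

Together, the two lemmas show that the minimizers of $\hat f(\cdot,\Pi)$ have relative excess MSE $O((n+m+t)/N)$ for all $\Pi$ at once, when $N\ge C_\psi(n+m+t)$. The choice $\Pi=\mathbf I/m$ is the Wiener estimator of [1, Section V-A].

### C. Heavy-Tailed Matrices

*Lemma 3:* Let $t\ge1$ and $N\ge C_\kappa(n+m+t)$. There is a rule that, for every $\mathbf H$ of kurtosis at most $\kappa$, returns with probability at least $1-e^{-t}$ an $\eta$-accurate pilot with $\eta=C_\kappa\sqrt{(n+m+t)/N}$.

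*Proof:* Form $J=\lceil C_0(d+t)\rceil$ disjoint blocks of $h=\lfloor N/J\rfloor$ samples, where $C_0$ is an absolute constant chosen below. Put $\gamma=\sqrt{8\kappa/h}$; the assumption on $N$ ensures $\gamma\le1/3$. Let $s_j(\mathbf p,\mathbf u)$ be the average of $|\mathbf p^*\mathbf{Zu}|^2$ over block $j$. Call the block *bad at* $(\mathbf p,\mathbf u)$ if

$$(s_j-s)^2-\gamma^2s^2>0 .$$

By (3) and Chebyshev's inequality, this has probability at most $1/8$.

For a given block, the left side is a polynomial of degree at most 8 in $d$ variables. Suppose that the events "bad at $(\mathbf p,\mathbf u)$" shatter $\ell\ge d$ blocks. After subtracting a small constant from each polynomial to make the signs strict, Warren's theorem gives $2^\ell\le(32e\ell/d)^d$. So these events have VC dimension at most $10d$. By the VC uniform law of large numbers [19] and the bounded differences inequality, with probability at least $1-e^{-t}$ the fraction of bad blocks is at most

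$$\tfrac18+C\sqrt{d/J}+\sqrt{t/(2J)}$$

at every $(\mathbf p,\mathbf u)$. We choose $C_0$ to make this at most $1/4$.

The rule returns any pilot such that, at every $(\mathbf p,\mathbf u)$, more than half of the blocks satisfy $|s_j-\hat s|\le\gamma\hat s$. If there is none, it returns the sample statistics. The requirement is semialgebraic, so the choice can be made measurably.

On the event above, the true statistics meet the requirement. For the pilot returned, and at each $(\mathbf p,\mathbf u)$, some block then satisfies both $|s_j-\hat s|\le\gamma\hat s$ and $|s_j-s|\le\gamma s$. It follows that $|\hat s-s|\le3\gamma s$. $\blacksquare$

## IV. TWO-STAGE DESIGN

By Lemma 1, the pilot can respond to any given $\Pi$ with a loss of only $\eta^2$. It is less reliable in identifying the values of $\Pi$ that matter. We therefore let fresh samples make that choice.

### A. The Design

Reserve $L=\lfloor N/2\rfloor$ samples $\mathbf H_1,\dots,\mathbf H_L$, and compute a pilot from the others. Define

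$$\mathcal G=\{\mathbf G:\hat r(\mathbf G)\le2\hat r_o\},\qquad\alpha=\frac1{\hat r_o}\sqrt{\frac{m+t}L},\qquad\beta=\frac{\sqrt m}\alpha .$$

Starting from $\mathbf S_0=\mathbf 0$, perform the following steps for $k=1,\dots,L$.

1) Set $\Pi_k=\beta^2(\lambda_k\mathbf I-\mathbf S_{k-1})^{-2}$, where $\lambda_k>\lambda_{\max}(\mathbf S_{k-1})$ is the unique number that makes $\operatorname{Tr}\Pi_k=1$.

2) Let $\mathbf G_k$ minimize $\hat f(\cdot,\Pi_k)$ over $\mathcal G$.

3) Using the sample $\mathbf H_k$, compute
$$\mathbf W_k=\mathbf V^*(\mathbf I-\mathbf G_k\mathbf H_k)^*(\mathbf I-\mathbf G_k\mathbf H_k)\mathbf V,\qquad a_k=\operatorname{Tr}(\Pi_k\mathbf W_k),\qquad b_k=\frac{\operatorname{Tr}\mathbf W_k}m .$$

4) Set $\mathbf S_k=\mathbf S_{k-1}+\tilde{\mathbf W}_k$, where $\tilde{\mathbf W}_k=\mathbf W_k/(1+\alpha a_k+\alpha b_k)$.

The output is $\bar{\mathbf G}=L^{-1}\sum_k\mathbf G_k$. By Schur complements, as in [1, Section III], the computation of $\hat r_o$ and each instance of Step 2 are SDPs.

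### B. Performance Analysis

*Lemma 4:* Let $\mathbf H$ have kurtosis at most $\kappa$, and condition on a pilot that is $\eta$-accurate with $\eta\le1/3$. With probability at least $1-3e^{-t}$,

$$\frac{r(\bar{\mathbf G})}{r_o}\le\frac1{1-\eta^2}+126\kappa\sqrt{\frac{m+t}L}. \tag{6}$$

*Proof:* Lemma 1 gives $\frac23r_o\le\hat r_o\le\frac43r_o$. It also shows that $\mathbf G_o\in\mathcal G$ and that $r\le4r_o$ on $\mathcal G$. Writing $\mathbf B_k=\mathbf B(\mathbf G_k)$ and using (4), we obtain

$$f(\mathbf G_k,\Pi_k)\le\frac{r_o}{1-\eta^2},\qquad\mathbf B_k\preceq4r_o\mathbf I . \tag{7}$$

Let $E_k$ denote expectation given $\mathbf H_1,\dots,\mathbf H_{k-1}$, so that $E_k\mathbf W_k=\mathbf B_k$. We bound the largest eigenvalues of $\mathbf S_L$ and of $\mathbf D=\sum_k\mathbf B_k-\mathbf S_L$ in turn.

*The matrix $\mathbf S_L$.* Consider the potential

$$\Phi(\mathbf S)=\min_{\lambda>\lambda_{\max}(\mathbf S)}\big\{\lambda+\beta^2\operatorname{Tr}(\lambda\mathbf I-\mathbf S)^{-1}\big\}.$$

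It satisfies $\Phi(\mathbf S)\ge\lambda_{\max}(\mathbf S)$ and $\Phi(\mathbf 0)=2m/\alpha$, and for $\mathbf S_{k-1}$ the minimum is attained at $\lambda_k$. Put

$$\mathbf Q=(\lambda_k\mathbf I-\mathbf S_{k-1})^{-1}=\frac\alpha{\sqrt m}\Pi_k^{1/2}\preceq\frac\alpha2\Big(\Pi_k+\frac{\mathbf I}m\Big).$$

With $z=\alpha(a_k+b_k)$, the matrix $\mathbf X=\mathbf Q^{1/2}\tilde{\mathbf W}_k\mathbf Q^{1/2}\succeq0$ has trace $\rho\le z/(2+2z)<1$. Hence

$$\lambda_k\mathbf I-\mathbf S_k=\mathbf Q^{-1/2}(\mathbf I-\mathbf X)\mathbf Q^{-1/2}\succ0,\qquad(\mathbf I-\mathbf X)^{-1}\preceq\mathbf I+\frac{\mathbf X}{1-\rho}.$$

Taking $\lambda=\lambda_k$ in the definition of $\Phi(\mathbf S_k)$, and using $\beta^2\mathbf Q^2=\Pi_k$, gives

$$\Phi(\mathbf S_k)-\Phi(\mathbf S_{k-1})\le\frac{a_k}{(1+z)(1-\rho)}\le\frac{a_k}{1+\alpha a_k/2}\le\frac{\ln(1+\alpha a_k)}\alpha .$$

Since $E_k(1+\alpha a_k)\le\exp(\alpha\operatorname{Tr}(\Pi_k\mathbf B_k))$, the product $\prod_k(1+\alpha a_k)e^{-\alpha\operatorname{Tr}(\Pi_k\mathbf B_k)}$ has mean at most 1. By Markov's inequality, except with probability $e^{-t}$,

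$$\lambda_{\max}(\mathbf S_L)\le\sum_k\operatorname{Tr}(\Pi_k\mathbf B_k)+\frac{2m+t}\alpha . \tag{8}$$

*The matrix $\mathbf D$.* We have $\alpha\operatorname{Tr}\tilde{\mathbf W}_k/m\le\alpha b_k/(1+\alpha b_k)\le\ln(1+\alpha b_k)$. The same product argument shows that, except with probability $e^{-t}$,

$$\alpha\operatorname{Tr}\mathbf D/m\ge-t . \tag{9}$$

Next fix a unit vector $\mathbf u$, and let $Y=\mathbf u^*\mathbf W_k\mathbf u$ and $\tilde Y=\mathbf u^*\tilde{\mathbf W}_k\mathbf u$. Then $0\le\tilde Y\le Y$ and $\tilde Y\ge Y-\alpha Y(a_k+b_k)$. Given the past, both $Y$ and $a_k+b_k$ are sums of squares of affine functionals of $\mathbf H_k$. By (3), (7), and the Cauchy–Schwarz inequality,

$$E_kY^2\le16\kappa r_o^2,\qquad E_k\{Y(a_k+b_k)\}\le32\kappa r_o^2 .$$

The bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ now yields

$$E_ke^{-\alpha\tilde Y}\le\exp\big(-\alpha\mathbf u^*\mathbf B_k\mathbf u+40\kappa\alpha^2r_o^2\big).$$

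Thus $Ee^{\alpha\mathbf u^*\mathbf{Du}}\le e^\Lambda$, where $\Lambda=40\kappa\alpha^2r_o^2L$. Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb C^m$. By Fubini's theorem and Markov's inequality, except with probability $e^{-t}$,

$$\int e^{\alpha\mathbf u^*\mathbf{Du}}\,d\sigma(\mathbf u)\le e^{\Lambda+t}. \tag{10}$$

Let $\mathbf v$ be a unit eigenvector of $\mathbf D$ for its largest eigenvalue. In an orthonormal basis containing $\mathbf v$, the squared moduli of the coordinates of $\mathbf u\sim\sigma$ are uniform on the simplex, and the phases are independent and uniform. The cap $|\mathbf v^*\mathbf u|^2\ge1/2$ corresponds to the simplex shrunk by one half toward a vertex. So the cap has measure $2^{1-m}$, and the average of $\mathbf{uu}^*$ over it is $(\mathbf{vv}^*+\mathbf I/m)/2$. Restricting (10) to the cap and applying Jensen's inequality,

$$\frac\alpha2\Big(\lambda_{\max}(\mathbf D)+\frac{\operatorname{Tr}\mathbf D}m\Big)\le\Lambda+t+(m-1)\ln2 .$$

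Together with (9), this gives

$$\lambda_{\max}(\mathbf D)\le(2\Lambda+3t+2m)/\alpha . \tag{11}$$

*Combining the bounds.* Since $f$ is convex in $\mathbf G$, (2), (8), and (11) imply

$$r(\bar{\mathbf G})\le\frac1L\Big[\lambda_{\max}\Big(\sum_k\mathbf B_k\Big)+\sum_k\nu(\mathbf G_k)\Big]\le\frac1L\sum_kf(\mathbf G_k,\Pi_k)+\frac{4(m+t)}{\alpha L}+80\kappa\alpha r_o^2 .$$

The first term is bounded by (7). The other two sum to at most $(16/3+120\kappa)\,r_o\sqrt{(m+t)/L}$, and $\kappa\ge1$. $\blacksquare$

Take $t=\ln(4/\delta)$ and use the pilot of Lemma 2 or Lemma 3. If $N$ is at least a sufficiently large multiple of $n+m+t$, then with probability at least $1-\delta$,

$$\frac{r(\bar{\mathbf G})}{r_o}-1\le C'\left(\frac{n+m+t}N+\sqrt{\frac{m+t}N}\right), \tag{12}$$

where the multiple and $C'$ depend only on $\psi$ or on $\kappa$, respectively.

## V. LOWER BOUNDS

We now show that each term of (1) is necessary. Throughout this section, $\varepsilon\le1/40$ and $\delta\le1/4$.

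In all of our examples, $U=1$ and $\mathbf V=\operatorname{diag}(1,\tau,\dots,\tau)$ with $\tau>0$ small, and we specify $\mathbf H$ through $\mathbf F=\mathbf{HV}$. Let $\mathbf g^T$ be the first row of $\mathbf G$. The first row of $(\mathbf I-\mathbf{GH})\mathbf V$ is $\mathbf e^T=[1,0,\dots,0]-\mathbf g^T\mathbf F$, and the worst-case MSE in the first coordinate is

$$r_1(\mathbf g)=\lambda_{\max}\big(E\{\bar{\mathbf e}\mathbf e^T\}\big)+\mathbf g^T\mathbf C_w\bar{\mathbf g}.$$

Here a bar over $\mathbf e$ or $\mathbf g$ denotes complex conjugation. Dropping the other coordinates, or estimating them by zero, gives

$$r(\mathbf G)\ge r_1(\mathbf g),\qquad r_o\le\min_{\mathbf g}r_1(\mathbf g)+\tau^2 . \tag{13}$$

In both families below, $E\mathbf H$ is the same for every member, so revealing it does not help the design.

### A. Number of Observations

*Lemma 5:* A design that is $(\varepsilon,\delta)$-accurate on Gaussian matrices has $N\ge(n-1)/(350\varepsilon)$.

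*Proof:* We may assume $p=n-1\ge1$. Take $\tau^2=\varepsilon/(16n)$ and $\mathbf C_w=\tau^2\mathbf I$. Let the first column of $\mathbf F$ be $[1+\mathbf b^T\mathbf z+\zeta,\ \mathbf z^T]^T$ and the other columns be zero. Here $\mathbf b\in\mathbb R^p$ is unknown, while $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_p)$ and $\zeta\sim\mathcal N(0,1)$ are independent. With $\mathbf g^T=[g_1,\mathbf g_2^T]$,

$$r_1(\mathbf g)=\tfrac12+2|g_1-\tfrac12|^2+\|g_1\mathbf b+\mathbf g_2\|^2+\tau^2\|\mathbf g\|^2 .$$

Suppose that $\|\mathbf b\|^2\le3n$. Taking $g_1=1/2$ and $\mathbf g_2=-\mathbf b/2$ in (13) gives $r_o\le\frac12+\frac\varepsilon8$. So $r(\mathbf G)\le(1+\varepsilon)r_o$ implies $r_1(\mathbf g)\le\frac12+\varepsilon$. In that case $|g_1|\ge1/4$, and $\hat{\mathbf b}=-\operatorname{Re}(\mathbf g_2/g_1)$ satisfies $\|\hat{\mathbf b}-\mathbf b\|^2\le16\varepsilon$.

Now draw $\mathbf b\sim\mathcal N(\mathbf 0,\mathbf I/N)$. Then $\|\mathbf b\|^2\le3n$ with probability at least $2/3$, so $\|\hat{\mathbf b}-\mathbf b\|^2\le16\varepsilon$ with probability at least $1/2$.

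On the other hand, the posterior of $\mathbf b$ is Gaussian with inverse covariance $\Gamma=N\mathbf I+\sum_k\mathbf z_k\mathbf z_k^T$. The unit ball of $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$. Hence any ball of squared radius $16\varepsilon$ has posterior probability at most $(16e\varepsilon/p)^{p/2}(\det\Gamma)^{1/2}$. The diagonal entries of $\Gamma$ are independent with mean $2N$, so Hadamard's and Jensen's inequalities give $E(\det\Gamma)^{1/2}\le(2N)^{p/2}$. Therefore

$$\tfrac12\le(32eN\varepsilon/p)^{p/2},$$

and $N\ge p/(128e\varepsilon)$. $\blacksquare$

### B. Number of Parameters

The slow rate arises because $r$ is a maximum, and its minimizer can lie at a kink. We locate the kink using the top eigenvalue of a covariance matrix, and then apply the standard second-moment bound for detecting a spike [20].

*Lemma 6:* If $m\ge2$, a design that is $(\varepsilon,\delta)$-accurate on Gaussian matrices has

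$$N\ge\frac1{400\varepsilon^2}\max\Big\{\frac{m-1}4,\ \frac12\ln\frac1\delta\Big\}.$$

*Proof:* Take $\tau^2=\varepsilon/16$ and $\mathbf C_w=\tau^2\mathbf I$. Let the first row of $\mathbf F$ be $[1,\mathbf z^T]$ and the other rows be zero, where $\mathbf z\sim\mathcal N(\mathbf 0,\Sigma)$ in $\mathbb R^{m-1}$. With $\lambda=\lambda_{\max}(\Sigma)$,

$$r_1(\mathbf g)=\max\{|1-g_1|^2,\ \lambda|g_1|^2\}+\tau^2\|\mathbf g\|^2 .$$

The maximum is smallest at $g_1=1/(1+\sqrt\lambda)$, where it equals $\phi=\lambda/(1+\sqrt\lambda)^2$. For $\lambda\ge1$, (13) gives $r_o\le\phi+2\tau^2\le(1+\varepsilon/2)\phi$. So a successful design has $r_1(\mathbf g)\le(1+\varepsilon)^2\phi$.

If $\Sigma=\mathbf I$, success forces $|g_1|\ge(1-\varepsilon)/2$. If $\Sigma=\mathbf I+\theta\mathbf{vv}^T$ with $\|\mathbf v\|=1$ and $\theta=20\varepsilon\le1/2$, then $\sqrt{1+\theta}\ge1+8\varepsilon$, and success forces

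$$|g_1|\le\frac{1+\varepsilon}{2(1+4\varepsilon)}<\frac{1-\varepsilon}2 .$$

Let $\mathbf v$ be uniform on $\{\pm1\}^{m-1}/\sqrt{m-1}$. The event $|g_1|<(1-\varepsilon)/2$ has probability at most $\delta$ under $\Sigma=\mathbf I$, and at least $1-\delta$ under the mixture over $\mathbf v$. Let $\chi$ be the second moment, under $\Sigma=\mathbf I$, of the likelihood ratio of this mixture. The Cauchy–Schwarz inequality gives $(1-\delta)^2\le\delta\chi$, so that

$$\chi\ge\frac9{16\delta}\ge\max\Big\{\frac94,\ \delta^{-1/2}\Big\}. \tag{14}$$

With $\mathbf v'$ an independent copy of $\mathbf v$, Gaussian integration gives

$$\chi=E\big(1-\theta^2(\mathbf v^T\mathbf v')^2\big)^{-N/2}\le E\exp\big(N\theta^2(\mathbf v^T\mathbf v')^2\big).$$

This is at most $e^{N\theta^2}$. Since $\mathbf v^T\mathbf v'$ is an average of $m-1$ independent signs, it is also at most $(1-2N\theta^2/(m-1))^{-1/2}\le\sqrt2$ whenever $N\theta^2\le(m-1)/4$. Comparing these two bounds with (14) proves the lemma. $\blacksquare$

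### C. Summary of the Sample Complexity

Combining (12) with Lemmas 5 and 6 gives our main result.

*Theorem 1 (Sample Complexity):* Let $0<\varepsilon\le1/40$, $0<\delta\le1/4$, and

$$N_o=\frac n\varepsilon+\frac{m+\ln(1/\delta)}{\varepsilon^2}.$$

1) If $N\ge C_\kappa N_o$, the two-stage design with the pilot of Lemma 3 is $(\varepsilon,\delta)$-accurate on all matrices of kurtosis at most $\kappa$.

2) If $N\ge C_\psi N_o$, the two-stage design with the sample statistics as pilot is $(\varepsilon,\delta)$-accurate on all $\psi$-sub-Gaussian matrices. It solves $\lfloor N/2\rfloor+1$ SDPs.

3) If $m\ge2$, every design that is $(\varepsilon,\delta)$-accurate on Gaussian matrices has $N\ge cN_o$, even if it is given the mean of $\mathbf H$.

## VI. THE PLUG-IN DESIGN

The most direct design computes the sample mean and covariance of all $N$ matrices and solves the SDP of [1] once. Its output $\mathbf G_{\mathrm{PI}}$ is the minimizer of $\hat r$. If the sample statistics are $\eta$-accurate with $\eta<1$, then Lemma 1 gives

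$$r(\mathbf G_{\mathrm{PI}})\le\frac{1+\eta}{1-\eta}\,r_o . \tag{15}$$

When $m=1$, the set $\mathcal S$ is a single point, and (4) improves the factor to $1/(1-\eta^2)$. By Lemma 2, order $(n+\ln(1/\delta))/\varepsilon$ samples then suffice, in line with [5].

It is tempting to expect the fast rate in $n$ to persist for fixed $m$. We show that it fails already at $m=2$. In our example, one direction of $\mathbf x$ has slack at the true optimum. The plug-in design spends all of the apparent slack on a spurious gain in another direction. The same sample fluctuation that creates this gain also exaggerates the slack, by an amount of order $\sqrt{n/N}$.

*Lemma 7:* Let $m\ge2$, $n\ge1002$, and $N\ge16n$. There is a model with a 3-sub-Gaussian matrix for which, with probability at least $3/4$,

$$r(\mathbf G_{\mathrm{PI}})>\Big(1+\frac1{30}\sqrt{\frac{n-2}N}\Big)r_o .$$

*Proof:* We use the notation of Section V. Put $p=n-2$ and $\omega=\sqrt{p/N}\le1/4$. Let $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_p)$, and let $\zeta$ be an independent uniform sign. Take

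$$\mathbf F=\begin{bmatrix}1&-\zeta/2&\mathbf 0\\0&1&\mathbf 0\\ \tau\mathbf z&\zeta\mathbf z&\mathbf 0\end{bmatrix},\qquad\mathbf C_w=\operatorname{diag}(1,\tau^2,\dots,\tau^2).$$

Given $\zeta$, an affine functional $\xi$ is Gaussian with second moment at most $2E\xi^2$. So $\mathbf H$ is $2\sqrt2$-sub-Gaussian for every $\tau$.

For $\mathbf g^T=[g_1,g_2,\mathbf g_3^T]$, the only nonzero entries of $\mathbf e$ are

$$e_1=1-g_1-\tau\mathbf g_3^T\mathbf z,\qquad e_2=\zeta\big(g_1/2-\mathbf g_3^T\mathbf z\big)-g_2 .$$

The choice $\mathbf g^T=[1/2,0,\mathbf 0]$ has $r_1=1/2$. For any $\mathbf g$, we have $r_1(\mathbf g)\ge E|e_2|^2+|g_1|^2$. By (13),

$$r_o\le\tfrac12+\tau^2,\qquad r(\mathbf G)\ge\tfrac54|g_1|^2+\|\mathbf g_3\|^2 . \tag{16}$$

*A typical sample.* The distribution of the pairs $(\zeta_k,\mathbf z_k)$ does not depend on $\tau$. Define

$$\boldsymbol\mu=\frac1N\sum_k\mathbf z_k,\qquad\mathbf v=\frac{\boldsymbol\mu}{\|\boldsymbol\mu\|},\qquad\hat\sigma^2=\frac1N\sum_k\big(\mathbf v^T(\mathbf z_k-\boldsymbol\mu)\big)^2 .$$

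Since $\boldsymbol\mu$ is independent of the residuals, $N\|\boldsymbol\mu\|^2\sim\chi^2_p$ and $N\hat\sigma^2\sim\chi^2_{N-1}$. By Chebyshev's inequality, the event

$$\omega/2\le\|\boldsymbol\mu\|\le2\omega,\qquad\hat\sigma^2\le1+\omega/10 \tag{17}$$

has probability at least $1-32/(9p)-200/p>0.79$. We fix a sample satisfying (17) and let $\tau\to0$. The $O(\cdot)$ terms below may depend on this sample.

*A competitor for the empirical problem.* Let $\gamma>0$ satisfy $\gamma^2=3/16+\omega/50$, so that $0.43<\gamma<0.44$. Take $g_1=1/2$ and $\mathbf g_3=\gamma\mathbf v$, and choose $g_2$ so that $e_2$ has sample mean zero. By (17), $\omega/5\le\gamma\|\boldsymbol\mu\|\le1/4$. The sample average of $e_2^2$ is therefore at most

$$\big(\tfrac14-\gamma\|\boldsymbol\mu\|\big)^2+\gamma^2\hat\sigma^2\le\frac1{16}-\frac\omega{20}+\gamma^2+\frac\omega{40}=\frac14-\frac\omega{200}.$$

The sample average of $e_1^2$ is $\frac14-\tau\gamma\|\boldsymbol\mu\|+O(\tau^2)$, and that of $e_1e_2$ is $O(\tau)$. The two diagonal entries of this $2\times2$ matrix stay apart as $\tau\to0$, so its top eigenvalue is $\frac14-\tau\gamma\|\boldsymbol\mu\|+O(\tau^2)$. The noise contributes $\frac14+O(\tau^2)$. Since (13) also holds for the sample statistics,

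$$\hat r_o\le\tfrac12-\tau\gamma\|\boldsymbol\mu\|+O(\tau^2). \tag{18}$$

*The plug-in solution.* Now let $\mathbf g^T$ be the first row of $\mathbf G_{\mathrm{PI}}$, and put $a=1-\tau\mathbf g_3^T\boldsymbol\mu$. The sample mean of $e_1$ is $a-g_1$, so

$$\hat r_o\ge|g_1|^2+|a-g_1|^2=\tfrac12|a|^2+2|g_1-a/2|^2\ge\tfrac12-\tau\|\mathbf g_3\|\|\boldsymbol\mu\|+2|g_1-a/2|^2 .$$

Comparing with (18),

$$\tau\|\boldsymbol\mu\|\big(\|\mathbf g_3\|-\gamma\big)\ge2|g_1-a/2|^2-O(\tau^2). \tag{19}$$

Consider any sequence $\tau\to0$ along which $r(\mathbf G_{\mathrm{PI}})$ is bounded. By (16), $\mathbf g_3$ is bounded, so $a\to1$. Then (19) gives $g_1\to1/2$ and $\liminf\|\mathbf g_3\|\ge\gamma$. Using (16) again,

$$\liminf_{\tau\to0}\frac{r(\mathbf G_{\mathrm{PI}})}{r_o}\ge2\Big(\frac5{16}+\gamma^2\Big)=1+\frac\omega{25}.$$

This holds on an event of probability greater than $0.79$. By Fatou's lemma, for a sufficiently small fixed $\tau$ the ratio exceeds $1+\omega/30$ with probability at least $3/4$. $\blacksquare$

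We can now determine the sample complexity of the plug-in design. Let $m\ge2$ and $\varepsilon\le1/6000$, and suppose that the design is $(\varepsilon,\delta)$-accurate on 3-sub-Gaussian matrices. These include the Gaussian matrices, so Lemma 6 gives $N\ge c(m+\ln(1/\delta))/\varepsilon^2$. If $n<1002$, this already gives $N\ge cn/\varepsilon^2$. If $n\ge1002$, Lemma 5 gives $N\ge16n$, and Lemma 7 then forces $N\ge(n-2)/(900\varepsilon^2)$. With (15) and Lemma 2, this proves the following.

*Theorem 2 (Plug-In Design):* Let $0<\varepsilon\le1/6000$, $0<\delta\le1/4$, $\psi\ge3$, and

$$N_{\mathrm{PI}}=\frac{n+m+\ln(1/\delta)}{\varepsilon^2}.$$

1) If $N\ge C_\psi N_{\mathrm{PI}}$, the plug-in design is $(\varepsilon,\delta)$-accurate on all $\psi$-sub-Gaussian matrices.

2) If $m\ge2$, this accuracy requires $N\ge cN_{\mathrm{PI}}$.

3) If $m=1$, then $N\ge C_\psi(n+\ln(1/\delta))/\varepsilon$ suffices, and every design requires $N\ge(n-1)/(350\varepsilon)$.

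In particular, for $m\ge2$, fixed $\delta$, and $n\ge m/\varepsilon$, the plug-in design needs order $1/\varepsilon$ times as many samples as the two-stage design in the worst case.

## VII. CONCLUSION

We determined the amount of training data needed to learn the linear minimax MSE estimator for a random model matrix. Under a kurtosis bound and for $m\ge2$, the worst-case order is $n/\varepsilon+(m+\ln(1/\delta))/\varepsilon^2$, although the covariance that defines the estimator has about $n^2m^2$ entries. Solving the minimax SDP with sample statistics also needs only a number of samples linear in $n+m$ for sub-Gaussian matrices, but it loses the fast rate in $n$. Choosing the worst-case directions from fresh samples restores that rate.

Two questions remain open. We do not know whether the heavy-tailed pilot can be computed efficiently. Also, the example in Lemma 7 is not Gaussian, so it does not settle the rate of the plug-in design on Gaussian matrices alone.
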